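# On the Approximability of the Min-Max Contact Force Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the largest contact force between a discrete linear elastic structure and a rigid frictionless obstacle can be minimized in polynomial time, when the $n$ initial gaps are subject to box and volume constraints. The flexibility matrix may be any symmetric positive-definite matrix with condition number at most $\kappa$, where $\kappa>1$. Unless P = NP, the best factor that can be guaranteed is
$$1+\Theta\big((1-1/\kappa)^2\sqrt{\kappa n}\big),$$
with absolute implied constants. The lower bound holds even under the row sum condition with which Klarbring proved, for the volume constraint alone, that the design of least potential energy is a min-max design.

The exact worst-case factor of the energy design is shown to be $1+(\kappa-1)\sqrt{n-1}/(2\sqrt\kappa)$. Hence, for $\kappa\ge2$ and unless P = NP, no polynomial-time method improves this guarantee by more than an absolute constant factor. The same conclusion holds for large $\kappa$, with a factor of order $\sqrt\kappa$, when the gaps have lower but no upper bounds. Two questions of Klarbring on the purely volume-constrained problem are also answered.

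**Key Words.** Contact problems, optimal shape design, hardness of approximation, condition number, linear complementarity.

## 1. Introduction

Suppose that a linear elastic structure is pressed against a rigid frictionless obstacle, and that the initial gaps at its $n$ contact nodes are at the disposal of a designer. Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2) chose the gaps so as to minimize the largest contact force [Problem (M)]. Benedict and Taylor (Ref. 3) proposed the equilibrium potential energy as a more tractable cost [Problem (P)].

Klarbring (Ref. 4) compared the two problems under a constraint on the volume of the gap. He showed that they differ in general, that they agree if the flexibility matrix has positive row sums, and that (M) reduces to a linear program. He also observed that his reduction breaks down when the individual gaps are bounded, whereas (P) remains convex.

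This paper determines how much of that theory can be recovered in the presence of such bounds. Let $\kappa$ bound the condition number of the flexibility matrix, and put $\tau=(\kappa-1)/(2\sqrt\kappa)$. Table 1 gives the factors by which the largest force of a computed design may exceed the optimum. The entries equal to 1 follow from the known linear programming argument. The other two entries of the last column are our main results.

**Table 1.** Approximation factors. The lower estimates in the last column assume P ≠ NP. Implied constants are absolute.

| Bounds on the gaps | Guaranteed by (P) | Best in polynomial time |
|---|---|---|
| None | $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ | $1$ |
| Upper | $1+\tau\sqrt{n-1}$ | $1$ |
| Lower | $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |
| Lower and upper | $1+\tau\sqrt{n-1}$ | $1+\Theta((1-1/\kappa)^2\sqrt{\kappa n})$ |

Thus, under box constraints, the energy design can be far from a min-max design. For $\kappa\ge2$, however, its guarantee is of the best order available to any efficient method.

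Later work on contact design includes Klarbring and Haslinger (Ref. 5) on almost constant contact stresses, Haslinger (Ref. 6) on the reciprocal formulation, and Hilding, Klarbring, and Pang (Ref. 7) on minimizing the largest unilateral force. We know of no earlier hardness result for (M). General bilevel programs are hard by results of Jeroslow (Ref. 8) and Hansen, Jaumard, and Savard (Ref. 9). Closer to our setting, Jacquet et al. (Ref. 10) prove APX-hardness of a pricing problem with a quadratically regularized lower level. Li, Liu, and You (Ref. 11) prove APX-hardness of computing the Lipschitz constant of a parametric quadratic program. Like the last authors, we encode cuts of a graph by the positive parts that a quadratic program produces. Here, however, all interactions must come from one symmetric matrix of prescribed condition number, and we obtain matching bounds in both $n$ and $\kappa$.

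Section 2 recalls the model. Section 3 contains the two hardness constructions, and Section 4 estimates the largest force of the energy design. In Section 5, these results are compared, and an algorithm is given which closes the gap that remains for $\kappa$ near 1. Section 6 treats design sets without lower bounds and answers the two questions that end Ref. 4. Comments follow in Section 7.

**Notation.** $\mathrm U$ is a vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between vectors, the operations $\max$ and $\min$ on pairs of vectors, $|x|$, and $x^+=\max(x,0)$ are understood componentwise.

## 2. State Problem

We use the reciprocal formulation of Ref. 4, with compressive forces counted as positive. Our $p$ and $b$ are $-P$ and $w^*$ of that paper. Given a symmetric positive-definite flexibility matrix $A$, a vector $b$ of free displacements, and a vector $g$ of gaps, the contact forces $p=p(g)$ and clearances $s=s(g)$ are the unique solution of
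$$s=Ap+g-b\ge0,\qquad p\ge0,\qquad p^Ts=0. \tag{1}$$
They depend continuously on $g$. Every such pair $(A,b)$ occurs in the model of Ref. 4: apply a unit load to the last degree of freedom of a structure with inverse stiffness matrix
$$\begin{bmatrix}A&b\\ b^T&1+b^TA^{-1}b\end{bmatrix}.$$
Throughout, $\kappa>1$ is an upper bound on $\operatorname{cond}A=\lambda_{\max}(A)/\lambda_{\min}(A)$.

The set of designs is
$$K=\{g\mid l\le g\le u,\ \mathrm U^Tg\le V\}. \tag{2}$$
It is assumed nonempty, and $l_i=-\infty$ or $u_i=+\infty$ is allowed. The two design problems are
$$\text{(M)}\qquad \min_{g\in K}J_M(g),\qquad J_M(g)=\max_i p_i(g),$$
$$\text{(P)}\qquad \min_{g\in K}W(g),\qquad W(g)=\tfrac12\,p(g)^TAp(g).$$
The function $W$ differs from the equilibrium potential energy by a constant. Problem (M) has a solution $g_M$, since it splits into finitely many linear programs (Ref. 4, Theorem 3.1). We write $J^*=J_M(g_M)$. Klarbring's condition for the agreement of the two problems is the following.

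**Assumption A1.** $A\mathrm U>0$.

For fixed $g$, the vector $q=p(g)$ minimizes $\frac12q^TAq$ subject to $Aq+g\ge b$, since (1) gives the Kuhn-Tucker conditions with multiplier $p(g)$. Hence, (P) is the convex quadratic program (QP)
$$\min\{\tfrac12q^TAq\mid Aq+g\ge b,\ g\in K\}, \tag{3}$$
and it has a solution $g_P$. The Kuhn-Tucker conditions of (3), which are those of Ref. 4, Theorem 6.1, read as follows.

**Proposition 2.1.** If $g_P$ solves (P) and $p=p(g_P)$, then there exists $\mu\ge0$ such that
$$p_i>\mu\Rightarrow (g_P)_i=u_i,\qquad p_i<\mu\Rightarrow (g_P)_i=l_i,\qquad \mu>0\Rightarrow \mathrm U^Tg_P=V.$$

In statements about algorithms, the finite data are rational and written in binary. Convex QPs can be solved exactly in polynomial time (Ref. 12), so $g_P$ and any value $J_M(g)$ can be computed in polynomial time. An algorithm *guarantees the factor* $R$ if it always returns $g\in K$ with $J_M(g)\le RJ^*$. It then distinguishes instances with $J^*\le1$ from those with $J^*>R$.

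## 3. Problem (M): Hardness of Approximation

Let $\operatorname{mc}(G)$ be the largest number of edges in a cut of the graph $G$. We use the following consequence of the result of Berman and Karpinski (Ref. 13) on cuts in cubic graphs.

**Proposition 3.1.** There is a rational constant $\gamma\in(0,1)$ with the following property. Given a graph $G$ with $N$ vertices, all of degree at most 3, and a positive integer $k\le3N/2$, it is NP-hard to distinguish between

(i) $\operatorname{mc}(G)\ge k$;

(ii) $\operatorname{mc}(G)\le k-\gamma N$.

For rational $\kappa>1$, set
$$\varepsilon=\frac{\gamma}{36}\Big(1-\frac1\kappa\Big),\qquad \delta=\Big\lfloor\sqrt{(\kappa+1)/2}\Big\rfloor^{-1},\qquad c=\frac{\gamma^4}{30\cdot36^3}. \tag{4}$$
Then $2/(\kappa+1)\le\delta^2\le1$ and $1/\delta\ge\sqrt\kappa/3$. The constant $c$ is absolute.

**Lemma 3.1.** Suppose that $A=\Delta(I+E)\Delta$ in some orthonormal basis, where $\Delta$ is diagonal with diagonal entries in $\{1,\delta\}$, $E$ is symmetric, and $\|E\|\le9\varepsilon$. Then $A$ is positive definite and $\operatorname{cond}A\le\kappa$.

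**Proof.** The eigenvalues of $A$ lie in $[\delta^2(1-9\varepsilon),1+9\varepsilon]$, and
$$\delta^2\,\frac{1-9\varepsilon}{1+9\varepsilon}\ge\delta^2(1-18\varepsilon)\ge\frac2{\kappa+1}\cdot\frac{\kappa+1}{2\kappa}=\frac1\kappa.\qquad\square$$

Replace each edge $\{i,j\}$ of $G$ by the two arcs $(i,j)$ and $(j,i)$. There are at most $3N$ arcs. In both constructions, each arc $a$ is a contact node, with force $z_a\ge0$. We write $Z=\max_az_a$, and we denote by $\mathrm{out}_i$ and $\mathrm{in}_i$ the sums of $z_a$ over the arcs leaving and entering $i$. Both sums are at most $3Z$.

Since $A$ is symmetric, the arc forces act back on the nodes that produce them. The next lemma shows that this reaction cannot compensate for the absence of a large cut.

**Lemma 3.2.** Assume case (ii). Let $0<\omega\le\varepsilon$ and $\chi\ge0$, and let $x\in R^N$ and $z\ge0$ satisfy
$$\max_ix_i-\min_ix_i\le1+3\varepsilon Z,$$
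$$z_a\le\omega(x_i-x_j)^++3\varepsilon^2Z+\chi,\qquad\text{for all }a=(i,j).$$
Then
$$\sum_az_a\le\omega(k-\gamma N/2)+4N\chi. \tag{5}$$

**Proof.** The hypotheses give $Z\le\omega+6\varepsilon^2Z+\chi$, so $Z\le2(\omega+\chi)$. The sum of $(x_i-x_j)^+$ over the arcs equals the sum of $|x_i-x_j|$ over the edges. This is the integral over $\lambda$ of the size of the cut defined by $\{i\mid x_i>\lambda\}$, so it is at most $(1+3\varepsilon Z)\operatorname{mc}(G)$. Since $\operatorname{mc}(G)\le3N/2$,
$$\sum_az_a\le\omega\operatorname{mc}(G)+\tfrac{27}2\varepsilon^2NZ+3N\chi\le\omega\operatorname{mc}(G)+27\varepsilon^2N(\omega+\chi)+3N\chi.$$
Now use (ii) and $27\varepsilon^2\le\gamma/2\le1$. □

We first treat box constraints. Many small arc forces will together relieve one distinguished node, and a shortfall of order $N$ in the cut will overload that node by an amount of order $\sqrt N$.

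**Theorem 3.1.** Fix a rational $\kappa>1$. Consider instances with $\operatorname{cond}A\le\kappa$ and $K=[0,1]^n$, i.e., $l=0$, $u=\mathrm U$, $V=n$.

(a) Among those satisfying Assumption A1, it is NP-hard to distinguish $J^*\le1$ from
$$J^*>1+c(1-1/\kappa)^2\sqrt{\kappa n}.$$

(b) Among those in which every element of $A$ is nonnegative, it is NP-hard to distinguish $J^*\le1$ from
$$J^*>1+c(1-1/\kappa)^3\sqrt{\kappa n}.$$

**Proof.** Take $\omega=\varepsilon$ for (a) and $\omega=\varepsilon^2$ for (b), and let $\eta=\varepsilon\delta/\lceil\sqrt N\rceil$. Besides the arc nodes, introduce for each vertex two nodes $i$ and $i'$, with forces $x_i$ and $y_i$. Introduce also one node $0$, with force $p_0$. Thus, $n\le6N$. Define $A$ and $b$ as follows, where $a=(i,j)$:
$$(Ap)_i=x_i+\varepsilon y_i-(\omega-\varepsilon^2)\,\mathrm{out}_i+\omega\,\mathrm{in}_i,\qquad b_i=1, \tag{6a}$$
$$(Ap)_{i'}=y_i+\varepsilon x_i+\varepsilon\,\mathrm{out}_i,\qquad b_{i'}=1+\varepsilon, \tag{6b}$$
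$$(Ap)_a=z_a+\varepsilon y_i-(\omega-\varepsilon^2)x_i+\omega x_j+\eta p_0,\qquad b_a=\varepsilon^2+\eta, \tag{6c}$$
$$(Ap)_0=\delta^2p_0+\eta\sum_az_a,\qquad b_0=1+\delta^2+\eta\omega k. \tag{6d}$$
These data are rational and computable in polynomial time. The matrix is symmetric and has positive row sums. If $\omega=\varepsilon^2$, all its elements are nonnegative.

Write $A=\Delta(I+E)\Delta$, where $\Delta$ has the entry $\delta$ at node $0$ and $1$ at the other nodes. With row and column $0$ removed, $E$ has absolute row sums at most $7\varepsilon$. Row and column $0$ form a matrix of norm at most $\sqrt{3N}\,\eta/\delta\le2\varepsilon$. Hence, Lemma 3.1 applies.

*Case (i).* Let the vertex set $S$ define a cut with at least $k$ edges, and let $x$ be its indicator vector. Put $y_i=\varepsilon(1-x_i)$ and $p_0=1$. Put $z_a=\omega$ on exactly $k$ arcs leading from $S$ to its complement, and $z_a=0$ elsewhere. Note that $\mathrm{in}_i=0$ for $i\in S$ and $\mathrm{out}_i=0$ for $i\notin S$. Choose
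$$g_i=\begin{cases}(\omega-\varepsilon^2)\,\mathrm{out}_i,&i\in S,\\ 1-\varepsilon^2-\omega\,\mathrm{in}_i,&i\notin S,\end{cases}\qquad g_a=\omega(x_i-x_j)^+-z_a,\qquad g_{i'}=g_0=1.$$
All these gaps lie in $[0,1]$. Substitution in (6) gives
$$s_i=s_0=0,\qquad s_{i'}=\varepsilon\,\mathrm{out}_i,\qquad s_a=\omega(x_j-x_i)^+.$$
Each clearance is nonnegative and vanishes where the force is positive. Thus, (1) holds and $J^*\le J_M(g)=1$.

*Case (ii).* Let $g\in[0,1]^n$ be arbitrary and $p=p(g)$. By (1), every node $v$ satisfies
$$(Ap)_v\ge b_v-1, \tag{7a}$$
$$p_v>0\ \Rightarrow\ (Ap)_v\le b_v. \tag{7b}$$
From (7b) at node $i$ and (7a) at node $i'$, we get
$$0\le x_i\le1+3\varepsilon Z,\qquad y_i\ge\varepsilon(1-x_i)-3\varepsilon Z.$$
Inserting the second estimate in (7b) at node $a$ yields
$$z_a\le\omega(x_i-x_j)^++3\varepsilon^2Z+\eta(1-p_0)^+,$$
which is also true if $z_a=0$. So (5) holds with $\chi=\eta(1-p_0)^+$. Together with (7a) at node $0$, this gives
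$$\delta^2(p_0-1)+4N\eta^2(1-p_0)^+\ge\eta\omega\gamma N/2>0.$$
Since $4N\eta^2\le4\varepsilon^2\delta^2\le\delta^2$, the left-hand side is nonpositive when $p_0\le1$. Therefore, $p_0>1$ and
$$p_0-1\ge\frac{\eta\omega\gamma N}{2\delta^2}\ge\frac{\varepsilon\omega\gamma\sqrt N}{4\delta}\ge\frac{\varepsilon\omega\gamma\sqrt{\kappa N}}{12}>\frac{\varepsilon\omega\gamma\sqrt{\kappa n}}{30}.$$
Both assertions now follow from (4) and Proposition 3.1. □

Next, suppose that the designer may only remove material, up to a given total volume. The volume constraint then takes over the role of node $0$.

**Theorem 3.2.** Fix a rational $\kappa\ge c^{-2}$. Among instances satisfying Assumption A1, with $\operatorname{cond}A\le\kappa$ and
$$K=\{g\mid g\ge0,\ \mathrm U^Tg\le V\},$$
it is NP-hard to distinguish $J^*\le1$ from $J^*>c\sqrt\kappa$.

**Proof.** For such $\kappa$, we have $\delta\le3c\le\gamma/16$ and $\varepsilon\ge\gamma/72$. Besides the arc nodes, introduce two nodes $i+$ and $i-$ for each vertex, and write
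$$x_i=(p_{i+}-p_{i-})/2,\qquad m_i=p_{i+}+p_{i-}.$$
Let $V=N-2\varepsilon^2\delta k>0$. With $a=(i,j)$, define
$$(Ap)_{i\pm}=\pm\big[x_i-\tfrac\varepsilon2(\mathrm{out}_i-\mathrm{in}_i)\big]+\tfrac12\delta^2m_i+\varepsilon\delta\,\mathrm{out}_i,\qquad b_{i\pm}=\tfrac12(1+\delta^2), \tag{8a}$$
$$(Ap)_a=z_a-\varepsilon(x_i-x_j)+\varepsilon\delta m_i,\qquad b_a=\varepsilon\delta. \tag{8b}$$
The matrix is symmetric. For $p=\mathrm U$, we have $x=0$ and $\mathrm{out}_i=\mathrm{in}_i$, so Assumption A1 holds.

In the orthonormal coordinates $\xi_i=\sqrt2\,x_i$, $\zeta_i=m_i/\sqrt2$, and $z_a$,
$$p^TAp=\|\xi\|^2+\|\delta\zeta\|^2+\|z\|^2+2\varepsilon\sum_{a=(i,j)}z_a\Big[\frac{\xi_j-\xi_i}{\sqrt2}+\sqrt2\,\delta\zeta_i\Big].$$
This has the form required in Lemma 3.1, since the absolute row sums of the corresponding $E$ are at most $3\sqrt2\,\varepsilon$.

*Case (i).* Let $S$ define a cut with at least $k$ edges. Put $(p_{i+},p_{i-})=(1,0)$ for $i\in S$ and $(0,1)$ otherwise. Put $z_a=\varepsilon(x_i-x_j)^+$, so that $\sum_az_a\ge\varepsilon k$. Choose $g_a=0$ and
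$$(g_{i+},g_{i-})=\begin{cases}\big(\varepsilon(\frac12-\delta)\,\mathrm{out}_i,\ 1-\varepsilon(\frac12+\delta)\,\mathrm{out}_i\big),&i\in S,\\[2pt] \big(1-\frac\varepsilon2\,\mathrm{in}_i,\ \frac\varepsilon2\,\mathrm{in}_i\big),&i\notin S.\end{cases}$$
Then $g\ge0$ and $\mathrm U^Tg=N-2\varepsilon\delta\sum_az_a\le V$. By (8), $s_{i\pm}=0$ and $s_a=\varepsilon(x_j-x_i)^+$. Thus, (1) holds and $J^*\le1$.

*Case (ii).* Let $g\in K$ and $p=p(g)$. Since $g\ge0$, the implication (7b) is still valid. Apply it at node $i+$ if $x_i>0$, and at node $i-$ if $x_i<0$. Using $m_i/2\ge|x_i|$, we obtain
$$(1+\delta^2)|x_i|\le\tfrac12(1+\delta^2)+\tfrac32\varepsilon Z,$$
so $|x_i|\le\frac12(1+3\varepsilon Z)$. At node $a$, it gives $z_a\le\varepsilon(x_i-x_j)^++\varepsilon\delta$. Lemma 3.2, with $\omega=\varepsilon$ and $\chi=\varepsilon\delta$, shows that
$$\sum_az_a\le\varepsilon(k-\gamma N/4).$$
On the other hand, $g_a\ge0$ and $g_{i\pm}\ge b_{i\pm}-(Ap)_{i\pm}$, so
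$$N-2\varepsilon^2\delta k\ge\mathrm U^Tg\ge N(1+\delta^2)-\delta^2\sum_im_i-2\varepsilon\delta\sum_az_a.$$
Combining these inequalities gives $\delta^2\sum_im_i>\varepsilon^2\delta\gamma N/2$. Hence,
$$J_M(g)\ge\frac1{2N}\sum_im_i>\frac{\varepsilon^2\gamma}{4\delta}\ge\frac{\gamma^3\sqrt\kappa}{12\cdot72^2}\ge c\sqrt\kappa.\qquad\square$$

## 4. Problem (P): Worst-Case Contact Force

We now estimate $J_M(g_P)$ from above, without Assumption A1. Set $\sigma=(\kappa-1)/(\kappa+1)$, so that $\tau=\sigma/\sqrt{1-\sigma^2}$. The following lemma is a form of Wielandt's inequality (Ref. 14).

**Lemma 4.1.** If $e^TAd\le0$, then $e^Td\le\sigma\|e\|\|d\|$.

**Proof.** A positive multiple of $A$ equals $I+E$ with $\|E\|\le\sigma$, and then $e^Td\le-e^TEd$. □

In this section, we write
$$p=p(g_P),\qquad q=p(g_M),\qquad t=J^*,\qquad d=p-q,\qquad h=g_M-g_P.$$
Then $0\le q\le t\mathrm U$, and (1) gives
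$$Ad=h+s(g_P)-s(g_M). \tag{9}$$
By Proposition 2.1,
$$p_i>\mu\Rightarrow h_i\le0,\qquad p_i<\mu\Rightarrow h_i\ge0,\qquad \mu>0\Rightarrow\mathrm U^Th\le0. \tag{10}$$
As is customary for variational inequalities, we test (9) with truncations.

**Theorem 4.1.** For every design set (2), each solution of (P) satisfies
$$J_M(g_P)\le\big(1+\tau\sqrt{n-1}\big)J^*. \tag{11}$$

**Proof.** Let $e=(p-t\mathrm U)^+$ and $\nu=(\mu-t)^+$. We may assume that $e\ne0$. If $e_i>\nu$, then $p_i>\mu$; if $e_i<\nu$, then $p_i<\mu$. Hence, (10) gives
$$e^Th\le\nu\,\mathrm U^Th\le0.$$
Also, $e^Ts(g_P)=0$ and $e^Ts(g_M)\ge0$. By (9), $e^TAd\le0$.

Decompose $d=\alpha e/\|e\|+d_\perp$, with $d_\perp$ orthogonal to $e$. The vector
$$f=d-e=\min(p,t\mathrm U)-q$$
has all its elements in $[-t,t]$, and $f_i\ge0$ whenever $e_i>0$. Thus, $\alpha\ge\|e\|$. By Lemma 4.1, $\alpha^2\le\sigma^2(\alpha^2+\|d_\perp\|^2)$, that is, $\alpha\le\tau\|d_\perp\|$.

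Finally, let $\lambda=\min\{f_i/e_i\mid e_i>0\}$. One element of $f-\lambda e$ is zero, and the others lie in $[-t,t]$. This vector differs from $d$ by a multiple of $e$, so
$$\|d_\perp\|\le\|f-\lambda e\|\le t\sqrt{n-1}.$$
We conclude that $\|e\|\le\tau t\sqrt{n-1}$, which implies (11). □

The factor in (11) is attained for every $n\ge2$ and $\kappa>1$, even by a matrix with positive elements.

**Example 4.1.** Let $v=\mathrm U/\sqrt{n-1}\in R^{n-1}$, and take
$$A=\begin{bmatrix}1&\tau v^T\\ \tau v&I+2\tau^2vv^T\end{bmatrix},\qquad b=A\mathrm U,$$
$$l=0,\qquad u=(1+\tau^2)(0,1,\dots,1)^T,\qquad V=\mathrm U^Tu.$$
The eigenvalues of $A$ are $(\kappa+1)/2$, $(\kappa+1)/(2\kappa)$, and $1$ with multiplicity $n-2$. Hence, $\operatorname{cond}A=\kappa$. Substitution in (1), with $s=0$, shows that
$$p(0)=\mathrm U,\qquad p(u)=\big(1+\tau\sqrt{n-1},0,\dots,0\big)^T.$$
By (3), $W$ is nonincreasing in each gap, so $u$ solves (P). Since $J^*\le1$, equality holds in (11). The same is true if the lower bounds are removed.

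For comparison with Theorem 3.2, we also need an estimate that does not involve $n$.

**Proposition 4.1.** If $u_i=+\infty$ for all $i$, then each solution of (P) satisfies
$$J_M(g_P)\le\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,J^*\le\sqrt\kappa\,J^*.$$

**Proof.** Now $p\le\mu\mathrm U$ by Proposition 2.1. We may assume that $d\ne0$ and $\nu=\mu-t>0$. Let $e=\min(d,\nu\mathrm U)$, which is nonzero. If $e_i<\nu$, then $p_i<\nu+q_i\le\mu$, so (10) gives $e^Th\le\nu\,\mathrm U^Th\le0$. If $s_i(g_P)>0$, then $p_i=0$ and $e_i\le0$. If $s_i(g_M)>0$, then $q_i=0$ and $e_i\ge0$. Thus, $e^TAd\le0$ by (9).

We continue as in the usual proof of Kantorovich's inequality. Since $d_i\le\mu$, we have $(d_i-e_i)(\mu e_i-\nu d_i)\ge0$ for all $i$. Summation gives
$$(\mu+\nu)\,e^Td\ge\mu\|e\|^2+\nu\|d\|^2\ge2\sqrt{\mu\nu}\,\|e\|\|d\|.$$
By Lemma 4.1, $2\sqrt{\mu\nu}\le\sigma(\mu+\nu)$. Equivalently,
$$\frac{t}{2\mu-t}\ge\sqrt{1-\sigma^2}=\frac{2\sqrt\kappa}{\kappa+1}.$$
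Solving for $\mu$ proves the assertion. □

## 5. Comparison of the Upper and Lower Bounds

Since $\tau\le\sqrt\kappa/2$, the two preceding sections have the following consequence.

**Corollary 5.1.** Assume that P ≠ NP, and fix a rational $\kappa$.

(a) Let $\kappa\ge2$. Under box and volume constraints, solving (P) guarantees the factor $1+\frac12\sqrt{\kappa n}$. No polynomial-time algorithm guarantees $1+\frac c8\sqrt{\kappa n}$, even for matrices with nonnegative elements.

(b) Let $\kappa\ge c^{-2}$. Under nonnegativity and volume constraints, solving (P) guarantees the factor $\sqrt\kappa$. No polynomial-time algorithm guarantees $c\sqrt\kappa$, even under Assumption A1.

As $\kappa\to1$, the excess in Example 4.1 is of first order in $\kappa-1$, while that in Theorem 3.1(a) is of second order. In this range, the energy design can be improved.

**Theorem 5.1.** There is a polynomial-time algorithm which, for every design set (2), guarantees the factor
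$$1+17(1-1/\kappa)^2\sqrt{\kappa n}.$$
Unless P = NP, there is no rational $\kappa>1$ for which $17$ can be replaced by $c$.

**Proof.** The second assertion follows from Theorem 3.1(a). For the first, divide $A,b,l,u,V$ by $A_{11}$. This rescales the gaps and leaves the forces unchanged, so we may assume that $A_{11}=1$. Put $E=A-I$ and $\beta=b-l$. Elements of $\beta$ may be $+\infty$.

The algorithm computes $g_P$, and stops if $J_M(g_P)=0$. Otherwise, for each integer $j$ with $0\le j\le\log_2(2n)$, it sets
$$L=2^{-j}J_M(g_P),\qquad\Lambda=\lceil\sqrt n\,\rceil L,$$
and considers the following convex QP in $(g,q,\xi,t)$:
$$\begin{aligned}\min\quad&t+\|\xi\|^2/\Lambda,\\ \text{s.t.}\quad&g\in K,\quad Aq+g\ge b,\quad 0\le q\le t\mathrm U,\quad t\le L,\\ &\xi\ge0,\quad q\le\beta^++\xi.\end{aligned} \tag{12}$$
If (12) is feasible, a solution gives the candidate $\hat g=\max(l,b-Aq)$. Since $l\le\hat g\le g$, we have $\hat g\in K$. The algorithm returns the best design among $g_P$ and the candidates.

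If $\kappa\ge3/2$, then $\tau\le\frac32(1-1/\kappa)^2\sqrt\kappa$, and $g_P$ suffices by Theorem 4.1. Suppose therefore that $\theta=\kappa-1\le1/2$. Since $A_{11}=1$, the eigenvalues of $A$ lie in $[1/\kappa,\kappa]$, so $\|E\|\le\theta$. By (11), $J^*\le J_M(g_P)\le2nJ^*$. Hence, one of the values tried satisfies $J^*\le L\le2J^*$. We fix that value.

The state problem (1) can be written as
$$p=(b-g-Ep)^+. \tag{13}$$
In particular, $p^*=p(g_M)$ satisfies $p^*\le\beta^++|Ep^*|$. So $(g_M,p^*,|Ep^*|,J^*)$ is feasible in (12), and the computed solution obeys
$$t+\|\xi\|^2/\Lambda\le J^*+\theta^2n(J^*)^2/\Lambda\le(1+\theta^2\sqrt n)J^*. \tag{14}$$

Let $p=p(\hat g)$. Since $b-\hat g=\min(\beta,q+Eq)$, Eq. (13) becomes
$$p=\big[\min(\beta-Eq,\,q)+E(q-p)\big]^+.$$
Put $\tilde q=[\min(\beta-Eq,\,q)]^+$. Using $0\le q\le\beta^++\xi$, we get
$$|p-\tilde q|\le|E(q-p)|,\qquad 0\le q-\tilde q\le\xi+|Eq|. \tag{15}$$
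It follows that $\|q-p\|\le\|\xi\|+\theta\sqrt n\,L+\theta\|q-p\|$, and hence
$$\|q-p\|\le2\|\xi\|+2\theta\sqrt n\,L.$$
By (15), $p\le q+|E(q-p)|$. Therefore,
$$J_M(\hat g)\le t+2\theta\|\xi\|+2\theta^2\sqrt n\,L\le t+\|\xi\|^2/\Lambda+\theta^2\Lambda+2\theta^2\sqrt n\,L.$$
Now (14), $\Lambda\le2\sqrt n\,L$, and $L\le2J^*$ give $J_M(\hat g)\le(1+9\theta^2\sqrt n)J^*$. Finally, $9\theta^2\le17(1-1/\kappa)^2\sqrt\kappa$, because $9\kappa^{3/2}\le17$. □

## 6. Design Constraints without Lower Bounds

The lower bounds on the gaps are essential in Section 3. Without them, any $g\in K$ can be replaced by $g-s(g)\in K$ with no change in the forces. Problem (M) is then a linear program of the kind used in Refs. 1 and 4:
$$J^*=\min\{t\mid 0\le q\le t\mathrm U,\ b-Aq\in K\}.$$

For the volume constraint alone, Ref. 4 leaves two questions open. One is whether its Theorem 3.6 holds without Assumption A1. That theorem says that a local minimizer with nonzero forces cannot coexist with a minimizer having zero forces. The next result gives an affirmative answer.

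**Theorem 6.1.** Let $K=\{g\mid\mathrm U^Tg\le V\}$. Then every local minimizer of $J_M$ on $K$ is global, and
$$J^*=(\mathrm U^Tb-V)^+/\,\mathrm U^T(A\mathrm U)^+.$$

**Proof.** Put $r=A\mathrm U$, $D=\mathrm U^Tb-V$, and $\rho=\mathrm U^Tr^+\ge\mathrm U^TA\mathrm U>0$. The map $g\mapsto z=p(g)-s(g)$ is a homeomorphism of $R^n$, with inverse $g=b-Az^++(-z)^+$. In the variable $z$, the cost is $\max_iz_i^+$ and the constraint is
$$\psi(z):=\sum_i\big[r_iz_i^+-(-z_i)^+\big]\ge D.$$
For $t\ge0$, let $\bar z_i(t)=t$ if $r_i>0$, and $\bar z_i(t)=0$ otherwise. The maximum of $\psi$ over $z\le t\mathrm U$ is $t\rho$, attained at $\bar z(t)$. Hence, $J^*=D^+/\rho$.

Let $z$ be feasible with cost $t>J^*$, so that $t\rho>D$. Along the segment from $z$ to $\bar z(t)$, each term of $\psi$ is either constant or strictly increasing. Thus, $\psi$ is either constantly equal to $t\rho$ or strictly increasing. In both cases, there are points $z'\le t\mathrm U$ arbitrarily close to $z$ with $\psi(z')>D$. For small $\lambda>0$, the point $(1-\lambda)z'$ is feasible and has cost less than $t$. So $z$ is not a local minimizer. □

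The other question concerns the relation between the nonsmooth optimality condition of Ref. 4, Theorem 3.2, and the characterization of solutions in its Theorem 3.4. The former condition holds, in particular, if the volume constraint is active and $\mathrm U$ is a convex combination of rows $i$ of matrices $(A_{II})^{-1}$, extended by zeros. Here, $i$ is a node of largest force, and the index set $I$ contains all nodes with positive force and only nodes with zero clearance. The following example shows that this condition is strictly weaker than the characterization, even under Assumption A1.

**Example 6.1.** Let $b=0$, $V=-1$, and
$$A^{-1}=\begin{bmatrix}2&-1&2\\-1&4&-2\\2&-2&4\end{bmatrix}.$$
The leading principal minors are $2$, $7$, and $12$, and $A\mathrm U=(1/2,1/2,1/4)^T>0$. The design $g=-A(1,1,0)^T$ has $\mathrm U^Tg=V$, $p=(1,1,0)^T$, and $s=0$.

For $I=\{1,2,3\}$, the first row of $(A_{II})^{-1}$ is $(2,-1,2)$. For $I=\{1,2\}$, we have $(A_{II})^{-1}=\operatorname{diag}(1,3)$, whose second row extends to $(0,3,0)$. The mean of these two rows is $\mathrm U^T$, so the condition holds. However, $J_M(g)=1$ and $J^*=4/5$. By Theorem 6.1, $g$ is not even a local minimizer.

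## 7. Conclusions and Comments

Upper and lower bounds on the gaps have different effects. Upper bounds allow the loss of the energy design to grow like $\sqrt n$, but by themselves they leave (M) a linear program. Lower bounds prevent the designer from bringing every node into contact, and the choice of the contact set then becomes a hard combinatorial problem. Assumption A1 removes neither difficulty. In particular, unless P = NP, the exact solution of (M) in Ref. 4 has no polynomial-time extension to box constraints.

The results are worst-case statements over the flexibility matrices admitted by the discrete model. We do not claim that the matrices of Section 3 arise from a half-space, or from a regular discretization of a homogeneous body. Better guarantees may hold for such classes.

The factor in Theorem 4.1 is exact, whereas the constant $c$ is very small and has not been optimized. Two questions concerning $\kappa$ near 1 also remain. For matrices with nonnegative elements, Theorems 3.1(b) and 5.1 leave the exponent of $\kappa-1$ between 2 and 3. For nonnegativity and volume constraints, Theorem 3.2 does not decide whether (M) is NP-hard for every fixed $\kappa>1$.
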